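# Sharp Pointwise Error Bounds for a Piecewise Linear Approximation of the Rudin–Osher–Fatemi Model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the error of the piecewise linear scheme of Lai and Matamba Messi for the Rudin–Osher–Fatemi (ROF) model on the unit square, with a fixed regularization parameter and a uniform mesh of size $h$. Their $L^2$ convergence theorem is strengthened to the maximum norm for continuous data. For Hölder data of exponent $0<\alpha\le1$, we show that the uniform error is $O(h^{2\alpha/(3+\alpha)})$. For any bounded image and small $h$, we show that the spline lies, up to any fixed tolerance, between the extreme values of the exact solution within distance $O(h^{2/3})$. We also obtain the $L^2$ rate $h^{\alpha/(1+\alpha)}$ for data in $\mathrm{Lip}(\alpha,L^2)$. Finally, we prove that both pointwise exponents are optimal in the worst case, and that the $L^2$ exponent is optimal when $\alpha\ge1/2$.

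## 1 Introduction

The denoising model of Rudin, Osher, and Fatemi [13] replaces an image $f$ on $\Omega=(0,1)^2$ by the minimizer $u\in BV(\Omega)$ of

$$E(v):=|Dv|(\Omega)+\frac1{2\lambda}\int_\Omega(v-f)^2\,dx,\qquad\lambda>0.\tag{1.1}$$

Lai and Matamba Messi [10] approximate $u$ by a continuous piecewise linear spline $U$, computed from a finite difference model. Their main result [10, Theorem 2] bounds $\|U-u\|_2^2$ by the $L^2$ modulus of continuity of $f$, a power of $h$ with exponent below $1/2$, and a mollification error of $u$. It gives convergence in $L^2$, without a rate, when $f\in\mathrm{Lip}(\alpha,L^2(\Omega))$. See also [11].

Rates in $L^2$ are known for several related methods. Wang and Lucier [14] proved the rate $h^{\alpha/(2+2\alpha)}$ for finite difference schemes with data in $\mathrm{Lip}(\alpha,L^2(\Omega))$. Conforming linear elements were analyzed by Bartels [2], and the rate $h^{1/4}$ for bounded data is given in [4]. Crouzeix–Raviart elements attain $h^{1/2}$ if the dual problem has a Lipschitz solution [9]. That hypothesis can fail [5], and weaker ones are treated in [3]. Caillaud and Chambolle [6] found an energy error of order $h^{2/3}$ for isotropic forward differences on a diagonal edge. Our examples use the same orientation effect.

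An $L^2$ bound does not exclude a local overshoot or a badly displaced piece of an edge. Level sets of the continuous model in the small noise limit are studied in [8], and vertexwise statistical errors for the anisotropic graph total variation in [15]. We know of no earlier bound on the discretization error of the isotropic model in the maximum norm. One difficulty is that the summands of the discrete total variation are not submodular, so the usual proof of the comparison principle does not apply. We replace that principle by a local estimate on the direction of $\nabla U$, modeled on the excess estimates of De Giorgi's regularity theory (cf. [12]).

For the scheme of [10] and fixed $\lambda$, we obtain the following results. None of them assumes any regularity of a dual solution.

**(1)** If $f\in C^{0,\alpha}(\bar\Omega)$ with $0<\alpha\le1$, then $\|U-u\|_\infty\le Ch^{2\alpha/(3+\alpha)}$ (Theorem 1 and Corollary 1).

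**(2)** If $f$ is bounded and $\tau>0$, then for small $h$ every value $U(x)$ is within $\tau$ of the interval spanned by the values of $u$ on a disc of radius $C_\tau h^{2/3}$ about $x$. In particular, $U\to u$ uniformly for every $f\in C(\bar\Omega)$ (Corollary 2).

**(3)** If $f\in\mathrm{Lip}(\alpha,L^2(\Omega))$, then $\|U-u\|_2\le Ch^{\alpha/(1+\alpha)}$ (Theorem 2). This is twice the exponent of [14].

**(4)** The exponents in (1) and (2) are optimal in the worst case, and so is the exponent in (3) for $1/2\le\alpha\le1$ (Theorem 3). The examples for (1) and (3) depend on $h$ and have uniformly bounded norms. We do not claim that (3) is optimal for $\alpha<1/2$.

## 2 Preliminaries and Notations

This section describes the scheme and the operators used in its analysis.

### 2.1 Basic notations

We write $B_r(x)$ for an open disc, $\tau_av=v(\cdot+a)$, and

$$\omega_p(v,r)=\sup_{|a|\le r}\|\tau_av-v\|_{L^p(\Omega\cap(\Omega-a))}.$$

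The space $\mathrm{Lip}(\alpha,L^2(\Omega))$ consists of the $v\in L^2(\Omega)$ with $\sup_{r>0}r^{-\alpha}\omega_2(v,r)<\infty$. The letters $C,c$ denote positive constants, independent of $h$, that may change from line to line.

### 2.2 The discrete ROF functional

Let $1/h$ be an integer. Divide $\Omega$ into square cells of side $h$, and cut each cell along its Northwest–Southeast diagonal. Let $x_i$ be the vertices, $\phi_i$ the hat functions, and $\mathcal S_h$ their span. Put $\Omega_i=\Omega\cap(x_i+[-h/2,h/2]^2)$ and

$$P_hv=\sum_iv(x_i)\phi_i,\qquad C_hv=\sum_iv(x_i)\mathbb 1_{\Omega_i},\qquad(Q_hf)_i=\frac1{h^2}\int_{\Omega_i}f.$$

The discrete total variation of [10] is the total variation of the interpolating spline. Hence their approximation, denoted there by $P_hz_{f,h}$, is the minimizer $U\in\mathcal S_h$ of

$$E_h(V):=\int_\Omega|\nabla V|+\frac1{2\lambda}\sum_ih^2\,|V(x_i)-(Q_hf)_i|^2.\tag{2.1}$$

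As in [10], the factor $h^2$ is also used at boundary vertices. We have $\int_\Omega\phi_i\le h^2$ for all $i$, and $\int_\Omega\phi_i=|\Omega_i|$ except at the four corners.

### 2.3 Periodic extension

We extend $f$, $u$, $U$ and the triangulation to $\mathbb R^2$ by successive reflections in the sides of $\Omega$. The extensions live on $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$. A *spline* is a continuous function that is affine on each triangle of the extended mesh.

Reflection preserves pointwise moduli of continuity. Also

$$\|\tau_af-f\|_{L^2(\mathbb T)}\le C\omega_2(f,|a|).\tag{2.2}$$

Indeed, it suffices to consider a shift of length $r\le1$ along an axis. The pairs of points separated by a reflection line are controlled by the one-dimensional inequality

$$\int_0^r|f(x)-f(r-x)|^2dx\le\frac4r\int_0^r\!\!\int_0^r|f(x)-f(y)|^2dx\,dy.$$

The minimizer of the ROF functional on $\mathbb T$ is unique, hence symmetric, so it is the extension of $u$. We use the following standard facts (cf. [1,7] and [10, Lemma 7]).

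**Lemma 1** *The map $f\mapsto u$ is nonexpansive in $L^p(\mathbb T)$ for $p=2,\infty$. In particular, $\|u\|_p\le\|f\|_p$ and $\|\tau_au-u\|_p\le\|\tau_af-f\|_p$ on $\mathbb T$. There is a periodic vector field $z$ with*

$$|z|\le1,\qquad\lambda\operatorname{div}z=u-f,\qquad\int_{\mathbb T}(f-u)u=\lambda|Du|(\mathbb T).\tag{2.3}$$

*On $\Omega$, we have $2\lambda|Du|(\Omega)\le\|f\|_2^2$ and $\|v-u\|_2^2\le2\lambda(E(v)-E(u))$ for all $v\in BV(\Omega)$.*

### 2.4 Smoothing and interpolation operators

Fix a radial kernel $\rho$ of integral one that is the square of a smooth function, is supported in $B_2(0)$, and is positive on $\overline{B_1(0)}$. Let $S_\epsilon$ be convolution with $\rho_\epsilon=\epsilon^{-2}\rho(\cdot/\epsilon)$. By symmetry of $\rho$,

$$\int_{\mathbb T}g\,(v-S_\epsilon v)=\frac12\int\rho_\epsilon(a)\int_{\mathbb T}(\tau_ag-g)(\tau_av-v)\,dx\,da.\tag{2.4}$$

Smoothing before discretizing is the standard device of [2,10,14]. The next lemma shows that its cost in total variation is quadratic in $h/\epsilon$.

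**Lemma 2** *Let $h\le\epsilon\le1$, let $p$ be a periodic vector field with $|p|\le1$, and put $Z=S_\epsilon p$. There is a continuous periodic field $Y$ such that*

$$\int_{\mathbb T}p\cdot\nabla P_hS_\epsilon v=\int_{\mathbb T}Y\cdot Dv\quad\text{for all }v\in BV(\mathbb T),\qquad|Y-Z|\le1-|Z|+C\frac{h^2}{\epsilon^2}.\tag{2.5}$$

*Moreover, with an absolute constant $C$,*

$$\int_{\mathbb T}|\nabla P_hS_\epsilon v|\le\Big(1+C\frac{h^2}{\epsilon^2}\Big)|Dv|(\mathbb T),\qquad\|P_hS_\epsilon v-S_\epsilon v\|_{L^1(\mathbb T)}\le Ch|Dv|(\mathbb T).\tag{2.6}$$

*Proof* Since $\sum\phi_i=1$ and $\sum\phi_i(x)(x_i-x)=0$, we have $(P_hS_\epsilon v-S_\epsilon v)(x)=\int k(x,y)\cdot dDv(y)$, where

$$k(x,y)=\sum_i\phi_i(x)(x_i-x)\int_0^1\big[\rho_\epsilon(x+t(x_i-x)-y)-\rho_\epsilon(x-y)\big]dt.$$

This kernel is Lipschitz in $x$, smooth in $y$, and zero for $|x-y|>4\epsilon$. It satisfies $|k|\le Ch\epsilon^{-2}$, which gives the second bound in (2.6). Differentiating on each triangle gives

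$$|\nabla_xk(x,y)|\le Ch\sup_{B_{2h}(x-y)}|\nabla\rho_\epsilon|\le Ch|\nabla\rho_\epsilon(x-y)|+Ch^2\epsilon^{-4}.$$

As $\int\nabla_xk\,dx=0$, the identity in (2.5) holds with

$$Y_j(y)=Z_j(y)+\int(p(x)-Z(y))\cdot\nabla_xk_j(x,y)\,dx.$$

Now $\int\rho_\epsilon(x-y)|p(x)-Z(y)|^2dx\le1-|Z(y)|^2$, and $\int_{\{\rho_\epsilon>0\}}|\nabla\rho_\epsilon|^2/\rho_\epsilon\le C\epsilon^{-2}$. By the Cauchy–Schwarz and Young inequalities,

$$|Y-Z|\le C\frac h\epsilon(1-|Z|^2)^{1/2}+C\frac{h^2}{\epsilon^2}\le1-|Z|+C\frac{h^2}{\epsilon^2}.$$

In particular $|Y|\le1+Ch^2/\epsilon^2$. Taking the supremum over $p$ proves the first bound in (2.6). □

## 3 Local estimates for the discrete model

In this section and in Section 4.1, we fix $A\ge1$, $0\le\beta<1$ and $0<\delta\le M\le1$. We put

$$w(r)=M(r/\delta)^\beta+r$$

and assume:

- **(H1)** $\|f\|_\infty\le A$ and $\|U-u\|_\infty\le AM$.
- **(H2)** $|f(x)-f(y)|\le Aw(r)$ whenever $|x-y|\le r$ and $r\ge\delta$.
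- **(H3)** $M\delta^3\ge Kh^2$.

Constants depend only on $\lambda,A,\beta$. The number $K$ is taken sufficiently large in terms of these three quantities, and no other constant depends on it. In the applications, (H1) will hold by the choice of $A$ and $M$.

Define

$$\epsilon=(h^2/M)^{1/3},\qquad\eta=\epsilon M,\qquad L=(\epsilon/M)^{1/2}.$$

Then

$$\epsilon\le K^{-1/3}\delta,\qquad L\le1,\qquad h\le\eta=(h/\epsilon)^2=(\epsilon/L)^2\le K^{-1/3}M.\tag{3.1}$$

By (H1), (H2) and Lemma 1,

$$\operatorname*{osc}_{B_r(x)}f+\operatorname*{osc}_{B_r(x)}U\le CMr/\epsilon\quad(r\ge\epsilon),\qquad h|\nabla U|\le CM.\tag{3.2}$$

### 3.1 The discrete minimizer and its properties

The legs of each triangle are parallel to the axes. Suppose that $V=P_h\Psi(U)$ on a triangle, with $\Psi$ nondecreasing and 1-Lipschitz. Then $\partial_jV=a_j\partial_jU$ there, with $0\le a_j\le1$, so

$$|\nabla V|\le|\nabla U|,\qquad\nabla U\cdot\nabla V\ge|\nabla V|^2.\tag{3.3}$$

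**Lemma 3** *Let $g=(f-U)/\lambda$. Then $|g|\le C$, and there is a periodic field $p$ with $|p|\le1$ and $p\cdot\nabla U=|\nabla U|$ such that*

$$\Big|\int p\cdot\nabla V\Big|\le Ch^2\sum_i|V(x_i)|,\tag{3.4}$$

$$\Big|\int p\cdot\nabla V-\int gV\Big|\le Ch\int(|V|+|\nabla V|).\tag{3.5}$$

*These hold for compactly supported splines on $\mathbb R^2$ and for splines on $\mathbb T$.*

*Proof* By (3.3), truncating the nodal values at $\pm\|f\|_\infty$ does not increase $E_h$. Thus $\|U\|_\infty\le\|f\|_\infty$. The optimality condition for (2.1) gives a piecewise constant $p$ on $\Omega$ with $|p|\le1$, $p\cdot\nabla U=|\nabla U|$, and

$$\lambda\int_\Omega p\cdot\nabla V=\int_\Omega f\,C_hV-h^2\sum_iU(x_i)V(x_i),\qquad V\in\mathcal S_h.$$

This gives (3.4) on $\Omega$. For (3.5), note first that $\|C_hV-V\|_1\le Ch\|\nabla V\|_1$. The last sum, including its factor $h^2$, differs from $\int_\Omega P_h(UV)$ by at most $Ch\|V\|_{L^1(\partial\Omega)}\le Ch\|V\|_{W^{1,1}}$. Finally,

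$$\|P_h(UV)-UV\|_1\le Ch^2\int_\Omega|\nabla U||\nabla V|\le Ch\|\nabla V\|_1.$$

Reflect $p$ as a vector field and add the inequalities over the copies of $\Omega$. □

We next bound the variation of $U$ in a band of gray levels.

**Lemma 4** *For $h\le\ell\le3$, $W\ge M$, $t\in\mathbb R$ and $x_0\in\mathbb R^2$,*

$$\int_{B_\ell(x_0)\cap\{|U-t|<W\}}|\nabla U|\le CW\ell.$$

*Proof* Let $V$ interpolate the truncation of $U-t$ at $\pm(W+CM)$. By (3.2), $\nabla V=\nabla U$ on every triangle meeting $\{|U-t|<W\}$. By (3.3), $p\cdot\nabla V\ge0$ everywhere.

Take a cutoff $0\le\chi\le1$ that equals one on $B_{3\ell}(x_0)$, vanishes outside $B_{4\ell}(x_0)$, and has $|\nabla\chi|\le C/\ell$. On a triangle whose right angle is at $x_i$, the discrete product rule gives

$$|\nabla P_h(\chi V)-\chi(x_i)\nabla V|\le CW/\ell.$$

Applying (3.4) to $P_h(\chi V)$ bounds the required integral by $CW\ell^2+CW\ell$. □

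The following lemma excludes narrow peaks. Its proof is a De Giorgi iteration.

**Lemma 5** *Let $0<a\le M$ and $U(x_0)>t+a$. The component $G$ of $\{U>t\}\subset\mathbb R^2$ containing $x_0$ satisfies $\operatorname{diam}G+h\ge ca/M$.*

*Proof* We may assume that $G$ is bounded. If a triangle meets $G$, all its vertices with $U>t$ belong to $G$. Hence $m=\max_GU$ is attained at a vertex.

For $0<b\le a$, let $V_b$ be the spline with values $(U-m+b)_+$ at the vertices in $G$ and zero at the others. Put $n(b)=h^2\#\{i:V_b(x_i)>0\}\ge h^2$. On each triangle, either $V_b=0$ or $V_b=P_h(U-m+b)_+$, so (3.3) applies. Also $|\nabla V_{2b/3}|\le|\nabla V_b|$.

On a triangle where $\nabla V_{2b/3}\ne0$, some vertex has $V_b\ge b/3$. Either $\nabla V_b=\nabla U$ there, or another vertex has $V_b=0$. In both cases (3.2) gives $|\nabla V_b|\ge c(b/M)|\nabla U|$. By (3.3), we therefore have $p\cdot\nabla V_b\ge c(b/M)|\nabla V_{2b/3}|$ everywhere. The Sobolev inequality and (3.4) yield

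$$b\,n(b/2)^{1/2}\le C\|V_{2b/3}\|_2\le C\|\nabla V_{2b/3}\|_1\le CMn(b).$$

Thus $y(b)=Mn(b)^{1/2}/b$ satisfies $y(b/2)\le C_0y(b)^2$. If $y(a)\le1/C_0$, then $y(2^{-j}a)\le1/C_0$ for all $j$, contradicting $y(b)\ge Mh/b$. Hence $ca/M\le n(a)^{1/2}\le\operatorname{diam}G+h$. □

### 3.2 An approximate dual solution

We measure the oscillation of $p$ by

$$b(x,y):=|\nabla U(x)|-p(y)\cdot\nabla U(x)\ \ge\ \tfrac12|\nabla U(x)|\,|p(x)-p(y)|^2.\tag{3.6}$$

The next lemma is the main estimate on the discrete solution.

**Lemma 6** *For $L\le\ell\le1$, $t\in\mathbb R$ and $x_0\in\mathbb R^2$,*

$$\int_{B_\ell(x_0)\cap\{|U-t|<M\}}\big(|\nabla U|-S_\epsilon p\cdot\nabla U\big)\le C\eta M\ell.$$

*Proof* Let $\Gamma\ge1$ be a large number to be fixed; the constants below do not depend on it. For $R\ge\epsilon$, put $W=\Gamma MR/\epsilon$ and

$$\mathcal E=\frac1{R^2}\int_{B_\ell(x_0)\cap\{|U-t|<W\}}\int_{B_R(x)}b(x,y)\,dy\,dx,\qquad X=\sup\frac{\mathcal E}{(R/L)^2W\ell}.$$

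The supremum is over $R\ge\epsilon$, $\ell\in[L,1]$, $t$ and $x_0$. By Lemma 4 the quotient is at most $C(L/R)^2$. So $X$ is finite, and the quotient is at most $C$ when $R\ge L/7$. It suffices to bound $X$ for one fixed $\Gamma$, since the choice $R=2\epsilon$ then gives the lemma.

Fix $\epsilon\le R\le L/7$, $\ell$, $t$, $x_0$, and write $S=S_R$. By (3.2), $U$ oscillates by at most $CW/\Gamma$ on discs of radius $10R$. By (3.1), we may assume $h\le R/20$.

*Step 1: a test function.* Let $\theta=\chi\,\Theta(SU)$, where $\chi$ and $\Theta$ are standard smooth cutoffs with values in $[0,1]$. Here $\chi=1$ on $B_\ell(x_0)$ and is supported in $B_{2\ell}(x_0)$, while $\Theta=1$ on $[t-2W,t+2W]$ and is supported in $[t-3W,t+3W]$. Then $|D^j\theta|\le CR^{-j}$ for $j\le2$. For large $\Gamma$, we have $\theta=1$ on $B_\ell(x_0)\cap\{|U-t|<W\}$. Define

$$\psi(x)=\int\rho_R(x-y)\,(\theta(x)+\theta(y))\,(U(x)-U(y))\,dy.$$

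Tile the plane by squares of side $R$, and keep those squares $Q$ that meet the $3R$-neighborhood of $\operatorname{supp}\theta$. They cover the supports of $\psi$ and $P_h\psi$. Let $Q^*$ be the disc of radius $3R$ concentric with $Q$, and put

$$m_Q=\int_{Q^*}|\nabla U|,\qquad e_Q=\frac1{R^2}\int_{Q^*}\!\int_{Q^*}b,\qquad m=\sum_Qm_Q,\qquad e=\sum_Qe_Q.$$

The discs $Q^*$ have bounded overlap and lie in $B_{3\ell}(x_0)\cap\{|U-t|<4W\}$. Cover $B_{3\ell}(x_0)$ by a bounded number of discs of radius $\ell$. Lemma 4 and the definition of $X$ at scale $6R$ give

$$m\le CW\ell,\qquad e\le CX(R/L)^2W\ell.\tag{3.7}$$

*Step 2: estimates on one disc.* Let $U_Q$ and $p_Q$ be the means of $U$ and $p$ on $Q^*$. Put

$$o_Q=R^{-1}\|p-p_Q\|_{L^2(Q^*)},\qquad G_Q=|\nabla U|+R^{-1}|U-U_Q|+R^{-2}m_Q.$$

For every $x$, both $o_Q^2$ and $|p(x)-p_Q|^2$ are at most $CR^{-2}\int_{Q^*}|p(x)-p(y)|^2dy$. Multiplying by $|\nabla U(x)|$, integrating, and using (3.6), we get

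$$o_Q^2m_Q+\int_{Q^*}|p-p_Q|^2|\nabla U|\le Ce_Q.$$

The planar Sobolev–Poincaré inequality gives $\|U-U_Q\|_{L^2(Q^*)}\le Cm_Q$. By the Cauchy–Schwarz inequality,

$$\int_{Q^*}G_Q\le Cm_Q,\qquad\int_{Q^*}(|p-p_Q|+o_Q)\,G_Q\le C(m_Qe_Q)^{1/2}.\tag{3.8}$$

*Step 3: a lower bound.* Differentiate $\psi$ after the substitution $y=x+a$, and then symmetrize. This gives

$$\int p\cdot\nabla\psi=\iint\rho_R(x-y)\Big[\theta(x)\big(b(x,y)+b(y,x)\big)+(U(x)-U(y))\,(p(x)-p(y))\cdot\nabla\theta(x)\Big]dx\,dy.$$

The first term contributes at least $c\mathcal E$. In the second, write $\nabla\theta=\chi\Theta'(SU)\nabla SU+\Theta(SU)\nabla\chi$. We have $|\Theta'|\,|U(x)-U(y)|\le C/\Gamma$ and

$$|(p(x)-p(y))\cdot\nabla SU(x)|\le\int\rho_R(x-x')\big(b(x',x)+b(x',y)\big)dx'.$$

So the part containing $\Theta'$, integrated over $x\in Q$, has absolute value at most $Ce_Q/\Gamma$. The part containing $\nabla\chi$ is bounded by

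$$C\ell^{-1}\|p-p_Q\|_{L^2(Q^*)}\|U-U_Q\|_{L^2(Q^*)}\le C(R/L)(m_Qe_Q)^{1/2}.$$

Summing over $Q$,

$$\int p\cdot\nabla\psi\ge c\mathcal E-Ce/\Gamma-C(R/L)(me)^{1/2}.\tag{3.9}$$

*Step 4: an upper bound.* Symmetrizing again and using (3.2) and the Poincaré inequality,

$$\int g\psi=\iint\rho_R(x-y)\theta(x)(g(x)-g(y))(U(x)-U(y))\le C\frac{MR}\epsilon Rm=C(R/L)^2m.$$

Next, write

$$\psi=(\theta+S\theta)(U-U_Q)-\theta S(U-U_Q)-S\big(\theta(U-U_Q)\big).$$

On the triangle containing a point $x\in Q$, the function $U$ is affine. Letting derivatives of convolutions fall on the kernel, we find $|D^j\psi|\le CR^{1-j}G_Q(x)$ on that triangle for $j\le2$. Thus $\psi_1=\psi-P_h\psi$ satisfies

$$|\psi_1|+h|\nabla\psi_1|\le Ch^2R^{-1}G_Q\quad\text{on }Q.$$

On $Q$ we also have $|p-Sp|\le|p-p_Q|+Co_Q$ and $|\operatorname{div}Sp|\le C/R$. By (3.8),

$$\int p\cdot\nabla\psi_1=\int(p-Sp)\cdot\nabla\psi_1-\int\psi_1\operatorname{div}Sp\le C\frac hR(me)^{1/2}+C\frac{h^2}{R^2}m.$$

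By (3.5) and the same pointwise bounds, $\int p\cdot\nabla P_h\psi\le\int g\psi+Chm$. Since $h/R\le R/L$ and $h\le(R/L)^2$ by (3.1), we obtain

$$\int p\cdot\nabla\psi\le C(R/L)(me)^{1/2}+C(R/L)^2m.\tag{3.10}$$

Combining (3.7), (3.9) and (3.10), and taking the supremum, gives $X\le C(X/\Gamma+X^{1/2}+1)$. We fix $\Gamma\ge2C$. As $X$ is finite, it is bounded by a constant. □

We now convert $p$ into an admissible field for the continuous dual problem.

**Proposition 1** *There is a periodic field $q$ with $|q|\le1$ and $\|\operatorname{div}q+g\|_\infty\le C\eta$ such that, for $L\le\ell\le1$ and all $t,x_0$,*

$$\int_{B_\ell(x_0)\cap\{|U-t|<M\}}(|\nabla U|-q\cdot\nabla U)\le C\eta M\ell.\tag{3.11}$$

*Proof* Let $Y,Z$ be the fields of Lemma 2, and let $v\in W^{1,1}(\mathbb T)$. By (2.4) and (3.2), $|\int g(v-S_\epsilon v)|\le CM\epsilon\|\nabla v\|_1$. Applying (3.5) to $P_hS_\epsilon v$, and using (2.5), (2.6) and $h\le\eta$, we get

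$$\Big|\int_{\mathbb T}Y\cdot\nabla v-\int_{\mathbb T}gv\Big|\le C\eta\|v\|_{W^{1,1}(\mathbb T)}.$$

By the Hahn–Banach theorem, this functional equals $\int Y'\cdot\nabla v+\int g'v$ with $|Y'|+|g'|\le C\eta$. Put $q=(Y-Y')/(1+C'\eta)$, with $C'$ large enough that $|q|\le1$.

Then $|\operatorname{div}q+g|\le C\eta$ and $|q-Z|\le1-|Z|+C\eta$. The latter implies

$$|\nabla U|-q\cdot\nabla U\le2(|\nabla U|-Z\cdot\nabla U)+C\eta|\nabla U|.$$

Now (3.11) follows from Lemmas 4 and 6. □

## 4 Approximation of the continuous ROF model

### 4.1 Pointwise error bounds

We compare the upper level sets of $U$ with a single level set $F=\{u>s\}$, where $|s|\le A$. We first collect the geometric properties of $F$. They are classical (cf. [7,8]), and we include the argument to make the constants clear.

**Lemma 7** *After modification on a null set, $F$ is open with $C^{1,1}$ boundary. Let $d=\operatorname{dist}(\cdot,F)$ and $\zeta=-\nabla d$. If $\partial F\neq\emptyset$, the following hold with a constant $r_0\in(0,1/8]$.*

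*(a) Let $\gamma:[-r_0,r_0]\to\partial F$ be an arc parametrized by length, with outer normal $\nu$. The map $\Phi(\xi,r)=\gamma(\xi)+r\nu(\xi)$ is uniformly bi-Lipschitz on $[-r_0,r_0]\times[0,r_0]$, and $d(\Phi(\xi,r))=r$.*

*(b) If $\delta\le D\le r_0$, then $|\operatorname{div}(\zeta-z)|\le Cw(D)$ on $\{0<d<D\}$.*

*(c) On $\mathbb T$, we have $n\int_{\{0<d<1/n\}}(1-z\cdot\zeta)\to0$ as $n\to\infty$.*

*Proof* By (2.3), $\int_G(f-u)\le\lambda\operatorname{Per}(G)$ for every $G\subset\mathbb T$. By the coarea formula and the last identity in (2.3), equality holds for almost every upper level set of $u$. Letting the level decrease to $s$ and using lower semicontinuity gives

$$\int_F(f-u)=\lambda\operatorname{Per}(F).\tag{4.1}$$

Since $F$ also minimizes $\int_G(s-u)$, it minimizes $\lambda\operatorname{Per}(G)+\int_G(s-f)$.

A planar set that minimizes perimeter up to an error $C|F\triangle G|$ has an open representative with $C^1$ boundary [12, Theorems 21.8 and 28.1]. One-sided variations of a local graph then show that $\partial F$ is $C^{1,1}$. They also show that its curvature $\kappa$ has the following property: almost everywhere, $\lambda\kappa+s$ lies between the essential infimum and supremum of $f$ on any neighborhood of the point. In particular $|\kappa|\le C$.

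Comparison with $F\cup B_r$ and $F\setminus B_r$ bounds the length of $\partial F$ in a small disc $B_r$ by $\pi r+Cr^2$. By the curvature bound, each component of $\partial F\cap B_r$ is a nearly straight arc with both ends on $\partial B_r$. Two components meeting the concentric disc $B_{r/10}$ would have total length at least $3.6r$. So for $r\le c$ there is at most one. Together with the curvature bound, this proves (a).

In these coordinates $\operatorname{div}\zeta=-\kappa/(1+\kappa d)$. On $\{0<d<D\}$, (H2) and Lemma 1 give $|\lambda\kappa+s-f|+|u-s|\le Cw(D)$. This proves (b).

Finally, $n|\{0<d<1/n\}|\to\operatorname{Per}(F)$, while (4.1) gives

$$n\int_{\{0<d<1/n\}}z\cdot\zeta=\int_{\mathbb T}\min(1,nd)\operatorname{div}z\ \longrightarrow\ -\int_F\operatorname{div}z=\operatorname{Per}(F).$$

This proves (c). □

If $F$ is empty, we set $d\equiv\infty$. Given $t\ge s+M/4$, $0<\sigma\le M$, $L\le\ell\le\infty$ and a point $x_0$, define

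$$v=\min\{1,(U-t)_+/\sigma\},\qquad\chi=e^{-\operatorname{dist}_{\mathbb T}(\cdot,x_0)/\ell},\qquad\ell'=\min(\ell,1).$$

For the rest of this subsection, integrals without a specified domain are over $\mathbb T\cap\{d>0\}$. For a field $y$ with $|y|\le1$, put

$$\mathcal A=\int\chi v,\qquad\mathcal T_y=\int\chi\,(|\nabla v|-y\cdot\nabla v)\ge0.$$

**Lemma 8** *For $0<D\le\ell'$, we have*

$$\mathcal T_q\le C\eta M\ell'/\sigma,\tag{4.2}$$

$$\mathcal P:=\int_{\mathbb T\cap\{d>D/4\}}\chi|\nabla v|\le C(\mathcal T_q+\mathcal A/D),\tag{4.3}$$

$$\mathcal T_z+cM\mathcal A\le\mathcal T_q+\frac1\ell\int\chi v|q-z|.\tag{4.4}$$

*If also $\delta\le D\le r_0/2$ and $v=0$ on $\{d\ge D\}$, then*

$$\mathcal T_\zeta\le\mathcal T_q+Cw(D)\mathcal A+\frac1\ell\int\chi v|q-\zeta|.\tag{4.5}$$

*Proof* For (4.2), sum (3.11) over a lattice of discs of radius $\ell'$, using the exponential decay of $\chi$. For (4.3), let $d_1=\min(d,D)$. Integration by parts gives

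$$\int\chi d_1|\nabla v|\le D\mathcal T_q-\int v\operatorname{div}(\chi d_1q)\le D\mathcal T_q+C\mathcal A.$$

Now let $y=z$ or $y=\zeta$, and test $\operatorname{div}(q-y)$ with $\chi v\min(1,nd)$. We obtain

$$\int\min(1,nd)\big[(q-y)\cdot\nabla(\chi v)+\chi v\operatorname{div}(q-y)\big]=n\int_{\{0<d<1/n\}}\chi v\,(q-y)\cdot\zeta.$$

Since $(q-y)\cdot\zeta\le1-y\cdot\zeta$, the upper limit of the right side is at most zero. For $y=z$ this is Lemma 7(c), and for $y=\zeta$ it is immediate. The right side is zero if $\partial F$ is empty. Hence

$$\mathcal T_y+\int\chi v\operatorname{div}(q-y)\le\mathcal T_q+\frac1\ell\int\chi v|q-y|.$$

We have $\operatorname{div}(q-z)=(U-u)/\lambda+O(\eta)$. On $\{d>0,\ v>0\}$ we have $U-u\ge M/4$, so this divergence is at least $cM$ for large $K$. This proves (4.4). Its absolute value is at most $CM\le Cw(D)$, and (4.5) follows from Lemma 7(b). □

The next lemma shows that a small increase of the level halves the distance to $F$. Put $\mu=(1-\beta)/2$.

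**Lemma 9** *There are constants $C_1$ and $D_1\in(0,r_0/2]$ such that the following holds for large $K$. If $\delta\le D\le D_1$, $t\ge s+M/4$ and $\{U>t\}\subset\{d<D\}$, then*

$$\big\{U>t+C_1M\big((\epsilon/D)^\mu+D\big)\big\}\subset\{d<D/2\}.$$

*Proof* Suppose that $x_0$ belongs to the left side and $d(x_0)\ge D/2$. Write $w=w(D)$, so that $w\ge\max(M,D)$. Choose

$$\sigma=M(\epsilon/D)^\mu,\qquad\vartheta=(\epsilon/D)^{1-\mu},\qquad\ell=\Gamma(wD)^{1/2}/M,$$

with a new constant $\Gamma\ge1$. Then $\ell\ge\max(L,D)$ and $\vartheta\le(\epsilon/D)^\mu\le K^{-\mu/3}$. Also $v=0$ on $\{d\ge D\}$.

*Step 1: absorbing the last terms in (4.4) and (4.5).* For $y\in\{q,z\}$, put $J_y=\int\chi v|y-\zeta|^2$. Test $\operatorname{div}(y-\zeta)=O(w)$ with $\chi vd$. We use $\nabla d=-\zeta$ and the inequalities

$$1-y\cdot\zeta\ge\tfrac12|y-\zeta|^2,\qquad(\zeta-y)\cdot\nabla v\le|\nabla v|-y\cdot\nabla v.$$

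The result is

$$\tfrac12J_y\le CwD\mathcal A+D\mathcal T_y+(D/\ell)(\mathcal AJ_y)^{1/2}.$$

Since $(D/\ell)^2\le wD$, it follows that $J_y\le C(wD/M)(M\mathcal A+\mathcal T_y)$. Therefore

$$\frac1\ell\int\chi v|y-\zeta|\le\frac{(\mathcal AJ_y)^{1/2}}\ell\le\frac C\Gamma(M\mathcal A+\mathcal T_y),$$

with $C$ independent of $\Gamma$. Insert this in (4.4), using $|q-z|\le|q-\zeta|+|z-\zeta|$, and fix $\Gamma$ large. We get $M\mathcal A+\mathcal T_z\le C\mathcal T_q$. Then (4.5) gives $\mathcal T_\zeta\le C(w/M)\mathcal T_q$.

By (4.2), $\mathcal T_q\le C\vartheta MD\ell'$. Together with (4.3), this yields

$$\mathcal A\le C\vartheta D\ell',\qquad\mathcal T_\zeta\le C\vartheta wD\ell',\qquad\mathcal P\le C\vartheta\ell'.\tag{4.6}$$

*Step 2: the set $\{v=1\}$ descends toward $F$.* Use the coordinates of Lemma 7 with $x_0=\Phi(0,d(x_0))$, and consider the rectangle

$$\Pi=\{|\xi|\le r_0\ell',\ D/4\le r\le D\}.$$

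We have $\chi\ge c$ on $\Phi(\Pi)$. Let $\xi_0=C_2\vartheta\ell'$ and $\Pi_0=\Pi\cap\{|\xi|\le\xi_0\}$, where $C_2$ is fixed below. For large $K$ we have $\xi_0<r_0\ell'$.

Apply Lemma 5 at the level $t+\sigma$, with $a=C_3M(\vartheta+D)$. This is permitted if $C_1\ge C_3+1$ and $a\le M$, and the latter holds for small $D_1$ and large $K$. If $C_3$ is large in terms of $C_2$, the resulting component has larger diameter than $\Phi(\Pi_0)$. So a path on which $v=1$ joins $x_0$ to the boundary of $\Phi(\Pi_0)$. Stop it at its first boundary point.

This path cannot end on $r=D$, where $v=0$. Suppose that it ends on $|\xi|=\xi_0$. Then, for all $\xi$ in an interval of length $\xi_0$, the function $v\circ\Phi(\xi,\cdot)$ takes both values $0$ and $1$ on $[D/4,D]$. Thus $\mathcal P\ge c\xi_0$, which contradicts (4.6) once $C_2$ is fixed large enough. Hence the path ends on $r=D/4$.

*Step 3: the tangential variation.* By Step 2, for each $r\in(D/4,D/2)$ the function $v\circ\Phi(\cdot,r)$ takes the value $1$ on $[-r_0\ell',r_0\ell']$. The values of $r$ for which it stays above $1/2$ on this whole interval have measure at most $C\mathcal A/\ell'\le C\vartheta D\le D/8$. For the remaining $r$, its variation is at least $1/2$.

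The curves $r=\text{const}$ are orthogonal to $\zeta$, and

$$|\zeta^\perp\cdot\nabla v|^2\le2|\nabla v|\,(|\nabla v|-\zeta\cdot\nabla v).$$

Consequently $cD\le\int_{\Phi(\Pi)}|\zeta^\perp\cdot\nabla v|\le C(\mathcal P\mathcal T_\zeta)^{1/2}$. By (4.6),

$$1\le C\vartheta\,\ell'(w/D)^{1/2}.\tag{4.7}$$

If $w\le2D$, then $\ell'(w/D)^{1/2}\le\sqrt2$. Otherwise $w\le2M(D/\delta)^\beta$, and

$$\ell'(w/D)^{1/2}\le\Gamma w/M\le2\Gamma(D/\epsilon)^\beta.$$

In both cases the right side of (4.7) is at most $C(\epsilon/D)^{1-\mu-\beta}=C(\epsilon/D)^\mu\le CK^{-\mu/3}$. This is a contradiction for large $K$. □

We can now prove the main result.

**Theorem 1** *Let $\lambda>0$, $A\ge1$ and $0\le\beta<1$. There is $K=K(\lambda,A,\beta)$ such that, if $0<\delta\le M\le1$ and (H1)–(H3) hold, then*

$$\operatorname*{ess\,inf}_{\Omega\cap B_\delta(x)}u-M\ \le\ U(x)\ \le\ \operatorname*{ess\,sup}_{\Omega\cap B_\delta(x)}u+M\qquad\text{for all }x\in\bar\Omega.\tag{4.8}$$

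*Proof* Fix a small constant $D_0\le\min(D_1,1/(8C_1))$. We first show that, for large $K$,

$$\{U>s+M/2\}\subset\{d<D_0\}.\tag{4.9}$$

Take $t=s+M/4$, $\sigma=M/8$, $\ell=\infty$ and $D=D_0$ in Lemma 8. Then (4.2)–(4.4) give $\mathcal A\le C\epsilon$ and $\mathcal P\le C\epsilon/D_0$.

Suppose that $U(x_0)>s+M/2$ and $d(x_0)\ge D_0$. Apply Lemma 5 at the level $t+\sigma$ with $a=M/8$. If $D_0$ was chosen small enough, $v$ takes the value $1$ on every circle about $x_0$ of radius $r\in(D_0/4,D_0/2)$. These circles lie in $\{d>D_0/2\}$. The radii for which $v\ge1/2$ on the whole circle have measure at most $C\mathcal A/D_0$. The other radii have measure at most $C\mathcal P$. Thus $D_0^2\le C\epsilon\le CK^{-1/3}$, which is false for large $K$. This proves (4.9).

Now apply Lemma 9 successively with $D=D_0,D_0/2,\dots$, as long as $D\ge\delta$. The total increase of the level is at most

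$$C_1M\big(C(\epsilon/\delta)^\mu+2D_0\big)\le M/2$$

for large $K$. Hence $\{U>s+M\}\subset\{d<\delta\}$ for every $|s|\le A$.

Given $x\in\bar\Omega$, let $s$ be the essential supremum in (4.8). By reflection, it is also the essential supremum of $u$ on the full disc $B_\delta(x)$. Then $d(x)\ge\delta$, so $U(x)\le s+M$. The lower bound follows on replacing $f$ by $-f$. □

**Corollary 1** *Let $0<\alpha\le1$. Suppose that $\|f\|_\infty\le\Lambda$ and $|f(x)-f(y)|\le\Lambda|x-y|^\alpha$ on $\Omega$. Then*

$$\|U-u\|_{L^\infty(\Omega)}\le C(\lambda,\alpha,\Lambda)\,h^{2\alpha/(3+\alpha)}.$$

*Proof* We may assume that $\Lambda\ge1$ and that $e=\|U-u\|_\infty$ is positive. Note that $e\le2\Lambda$. Set $A=4\Lambda$, $M=e/A$ and $\delta=M^{1/\alpha}\le M$. Take $\beta=\alpha$ if $\alpha<1$, and $\beta=0$ if $\alpha=1$. In both cases $w(r)\ge r^\alpha$, so (H1) and (H2) hold.

By Lemma 1, $u$ has Hölder constant at most $\Lambda$. If (H3) held, Theorem 1 would give

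$$e\le\Lambda\delta^\alpha+M\le2\Lambda M=e/2,$$

which is impossible. Hence $M^{1+3/\alpha}<Kh^2$, and the assertion follows. □

**Corollary 2** *Let $f\in L^\infty(\Omega)$ and $0<\tau\le1$. There are $C,h_0>0$, depending only on $\lambda$, $\|f\|_\infty$ and $\tau$, such that for $h\le h_0$ and $\delta=Ch^{2/3}$,*

$$\operatorname*{ess\,inf}_{\Omega\cap B_\delta(x)}u-\tau\le U(x)\le\operatorname*{ess\,sup}_{\Omega\cap B_\delta(x)}u+\tau\qquad\text{for all }x\in\bar\Omega.$$

*In particular, $U\to u$ locally uniformly on any open set where $u$ is continuous, and uniformly on $\bar\Omega$ if $f\in C(\bar\Omega)$.*

*Proof* Apply Theorem 1 with $M=\tau$, $\beta=0$, $A=1+2\|f\|_\infty/\tau$ and $\delta=(Kh^2/\tau)^{1/3}$. For small $h$ we have $\delta\le M$. If $f\in C(\bar\Omega)$, then $u$ is uniformly continuous by Lemma 1. □

### 4.2 An error bound in $L^2(\Omega)$

We now drop (H1)–(H3) and return to the setting of [10, Theorem 2].

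**Theorem 2** *There is an absolute constant $C$ such that, for $f\in L^2(\Omega)$ and $h\le\epsilon\le h^{1/2}$,*

$$\|U-u\|_2^2\le2\lambda\big(E(U)-E(u)\big)\le C\Big(\omega_2(f,\epsilon)+\frac h\epsilon\|f\|_2\Big)^2.\tag{4.10}$$

*In particular, $\|U-u\|_2=O(h^{\alpha/(1+\alpha)})$ if $f\in\mathrm{Lip}(\alpha,L^2(\Omega))$ with $0<\alpha\le1$.*

*Proof* Write $S=S_\epsilon$, $\omega=\omega_2(f,\epsilon)\le2\|f\|_2$ and $e=\omega+(h/\epsilon)\|f\|_2$. By (2.2) and Lemma 1, for $v\in\{f,u\}$,

$$\|Sv-v\|_2+\epsilon\|\nabla Sv\|_2+\epsilon^2\|D^2Sv\|_2\le C\omega,\qquad\epsilon\|Sv\|_\infty\le C\|f\|_2.$$

Let $\bar U=P_hSu$. The usual interpolation estimates give

$$\|\bar U-Su\|_2\le C(h/\epsilon)^2\omega,\qquad\|\bar U-u\|_2+\epsilon\|\nabla\bar U\|_2\le C\omega.$$

By (2.6), symmetry and Lemma 1, $2\lambda(|D\bar U|(\Omega)-|Du|(\Omega))\le Ce^2$. Moreover,

$$\|\bar U-f\|_2^2-\|u-f\|_2^2=\|\bar U-u\|_2^2+2\int_\Omega(\bar U-Su)(u-f)+2\int_\Omega(Su-u)(u-f),$$

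and the last integral is $O(\omega^2)$ by (2.4). Hence

$$2\lambda(E(\bar U)-E(u))\le Ce^2.\tag{4.11}$$

For $V\in\mathcal S_h$, we have $2\lambda(E_h(V)-E(V))=\mathcal R(V)-2\mathcal L(V)+\text{const}$, where

$$\mathcal R(V)=h^2\sum_iV(x_i)^2-\|V\|_2^2,\qquad\mathcal L(V)=\int_\Omega f\,(C_hV-V).$$

Since $V^2\le P_h(V^2)$, we have $\mathcal R\ge0$. Comparing with $\int_\Omega P_h(\bar U^2)$ gives

$$\mathcal R(\bar U)\le Ch^2\|\nabla\bar U\|_2^2+Ch\|\bar U\|_{L^2(\partial\Omega)}^2\le Ce^2.$$

Here we used the trace inequality $\|\bar U\|_{L^2(\partial\Omega)}^2\le C\|\bar U\|_2\|\bar U\|_{H^1}$ and the bound $h\le(h/\epsilon)^2$.

The function $\mathbb 1_{\Omega_i}-\phi_i$ has integral zero on $\Omega$ unless $x_i$ is a corner. Split $f=(f-Sf)+Sf$, apply the Poincaré inequality on the support of each noncorner $\phi_i$, and estimate the four corner terms directly. This gives

$$|\mathcal L(V)|\le C\big(\|f-Sf\|_2+h\|\nabla Sf\|_2+h\|Sf\|_\infty\big)\|V\|_2\le Ce\|V\|_2.$$

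From $E_h(U)\le E_h(\bar U)$ and (4.11), we now obtain

$$2\lambda(E(U)-E(u))\le Ce^2+\mathcal R(\bar U)+2\mathcal L(U-\bar U)\le Ce^2+Ce\|U-u\|_2.$$

The left side is at least $\|U-u\|_2^2$, so (4.10) follows. For the last assertion, take $\epsilon=h^{1/(1+\alpha)}$. □

## 5 Sharpness of the error bounds

We test the bounds on staircases whose edges follow the Southwest–Northeast diagonal.

**Theorem 3** *Fix $\lambda>0$ and $0<\alpha\le1$. There are $\Lambda,c,h_0>0$ such that the following hold for every mesh size $h\le h_0$.*

*(a) Some $f$ with $\|f\|_{C^{0,\alpha}}\le\Lambda$ satisfies $\|U-u\|_\infty\ge ch^{2\alpha/(3+\alpha)}$.*

*(b) If $\alpha\ge1/2$, some $f$ with $\|f\|_\infty+\sup_rr^{-\alpha}\omega_2(f,r)\le\Lambda$ satisfies $\|U-u\|_2\ge ch^{\alpha/(1+\alpha)}$.*

*(c) For one bounded $f$, independent of $h$, there is a vertex $x$ such that $u$ is constant on $B_{ch^{2/3}}(x)$ and $|U(x)-u(x)|\ge1/8$.*

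*Proof* In this proof $(x,y)$ denotes Cartesian coordinates.

*Step 1: exact solutions.* Fix a smooth convex domain, compactly contained in $\Omega$, that lies in $\{x>y\}$ and whose boundary contains a segment of $\{x=y\}$. Let $d$ be the signed distance to its boundary, positive inside. For a small fixed $\bar r>0$, there is $z_0\in C_c^\infty(\Omega;\mathbb R^2)$ with $|z_0|\le1$ and $z_0=\nabla d$ on $\{|d|\le2\bar r\}$. There is also a fixed rectangle $\Pi$ of width $4\bar r$, centered on part of the segment, in which $d=(x-y)/\sqrt2$.

Let $n$ be an integer with $1\le n\le h^{-1/2}$. Put

$$H=1/n,\qquad R=(nh^2)^{1/3},\qquad r_k=k\bar rH\quad(0\le k<n).$$

Then $h^{2/3}\le R\le h^{1/2}\le H$ and $HR=h^2/R^2$.

For $0\le b\le\bar rH$, let $\Psi$ increase from $0$ to $1$ by rising linearly by $H$ on each interval $[r_k,r_k+b]$ and staying constant elsewhere. If $b=0$, the rises are jumps. Set

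$$u=\Psi(d),\qquad f=u-\lambda\operatorname{div}z_0.$$

Since $z_0\cdot Du=|Du|$, integration by parts gives, for every $v\in BV(\Omega)$,

$$E(v)-E(u)=\int_\Omega(|Dv|-z_0\cdot Dv)+\frac1{2\lambda}\|v-u\|_2^2.\tag{5.1}$$

So $u$ is the ROF minimizer for $f$. Uniformly in $n$ and $b$, we have

$$|Du|(\Omega)\le C,\qquad\omega_\infty(u,r)\le C(H+r),\qquad\omega_2(u,r)^2\le Cr\,\omega_\infty(u,r).\tag{5.2}$$

*Step 2: mixed differences of $U$.* By (5.2), $\omega_2(f,R)^2\le CHR$. Theorem 2 with $\epsilon=R$ and (5.1) give

$$\int_\Omega(|\nabla U|-z_0\cdot\nabla U)\le Ch^2/R^2,\qquad\int_\Omega|\nabla U|\le C.$$

On $\Pi$ we have $z_0=(1,-1)/\sqrt2$. The Cauchy–Schwarz inequality therefore yields $\int_\Pi|\partial_xU+\partial_yU|\le Ch/R$.

For a square $Q$ with sides parallel to the axes, define

$$[U]_Q=U(\mathrm{SW})+U(\mathrm{NE})-U(\mathrm{NW})-U(\mathrm{SE})$$

from the values at its corners. On a cell $Q$, the values of $\partial_xU+\partial_yU$ on the two triangles differ by $2[U]_Q/h$. Hence

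$$\sum_{\text{cells }Q\subset\Pi}|[U]_Q|\le C/R.\tag{5.3}$$

*Step 3: comparison on larger squares.* Let $j=\lfloor c_0R/h\rfloor$ and $a=jh/\sqrt2$, where $c_0$ is a small constant, and suppose that $b\le a/6$. We take $c_0$ so small that $2a\le\bar rH$. Note that $j\to\infty$ as $h\to0$, uniformly in $n$.

Let $\mathcal Q$ be the family of grid squares of side $jh$ in $\Pi$ whose SW corner satisfies $d-r_k\in[-2a/3,-a/3]$ for some $k$. Then $\#\mathcal Q\ge cnj/h$, with $c$ independent of $c_0$. At the corners of such a square, $d$ takes values $r,r,r-a,r+a$. Thus $[u]_Q=-H$, and $u$ is constant within distance $a/6$ of each corner.

The quantity $[U]_Q$ is additive over cells, and each cell lies in at most $j^2$ members of $\mathcal Q$. By (5.3), the average of $|[U]_Q|$ over $\mathcal Q$ is at most

$$\frac{Cj^2/R}{nj/h}\le Cc_0H\le H/2$$

when $c_0$ is small. So the sum of $|U-u|$ over the four corners has average at least $H/2$. In particular,

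$$|U-u|\ge H/8\quad\text{at a corner of some }Q\in\mathcal Q.\tag{5.4}$$

Each vertex is a corner of at most four members of $\mathcal Q$. For small $h$, $U-u$ is affine on the triangles adjacent to these corners. Therefore

$$\|U-u\|_2^2\ge ch^2H^2\,\#\mathcal Q\ge cHR=ch^2/R^2.\tag{5.5}$$

*Step 4: choice of parameters.* The choice $n=1$, $b=0$ in (5.4) proves (c).

For (a) and (b), take $b=a/6$, so that $|\nabla u|\le CH/R$. If $H\le CR^s$ for some $s\in[0,1]$, this bound and (5.2) give $\omega_\infty(u,r)\le Cr^s$ for all $r>0$. Recall also that $f-u$ is a fixed smooth function.

For (a), let $n=\lfloor h^{-2\alpha/(3+\alpha)}\rfloor$. Then $H$ and $R^\alpha$ are both comparable to $h^{2\alpha/(3+\alpha)}$. So $f$ is bounded in $C^{0,\alpha}$, and (5.4) gives the lower bound.

For (b), let $n=\lfloor h^{-(2\alpha-1)/(1+\alpha)}\rfloor$. Then $R$ is comparable to $h^{1/(1+\alpha)}$, and $H$ to $R^{2\alpha-1}$. By (5.2), $\omega_2(f,r)\le Cr^\alpha$, and (5.5) gives the lower bound. □
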